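\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Sm}{\mathcal S_m}
\newcommand{\Risk}{\mathcal R_{n,m}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\crit}{\operatorname{crit}}
\newcommand{\uh}{\underline h}

\title{On the Density Threshold in the Risk of\\ Nadaraya-Watson Estimators with Two Bandwidths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
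In a regression model with regression function $b$ and design density $f$, Comte and Marie bound the risk of the two bandwidths Nadaraya-Watson estimator on $\{f\ge m\}$ by $m^{-2}$ times the risks of its numerator and denominator. We determine how far this factor can be lowered when $bf$ and $f$ lie in Nikol'ski balls and $f$, $b^2f$ and $\int b^2f$ are bounded. Let both regularities equal $\beta$, let the noise be Gaussian with a fixed variance, and let $m$ be small but at least $n^{-\delta}$, for a small $\delta>0$. For kernels of high enough order, the best factor for a trimmed quotient is $m^{-2}$ if its denominator has to be rate optimal, and $m^{-(2\beta+2)/(2\beta+1)}$ if the bandwidths are freely selected from a grid. The best factor over all estimators is $m^{-\max(1,2/(2\beta+1))}$, multiplied by $\log(1/m)^{1/2}$ when $\beta=1/2$. More generally, we find the minimax risk for all regularities, all small $m$ and all Gaussian noise levels in $[0,1]$, up to a logarithm in the terms due to the spacing of the design. The upper bound comes from a local rational fit, which uses the parameters of the model.
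\end{abstract}

\tableofcontents

\section{Introduction}
Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be observed in the model
\[
Y_i=b(X_i)+\varepsilon_i\ ;\ i\in\{1,\dots,n\}.
\]
The $X_i$'s are i.i.d. with an unknown density $f$ on $\R$. The errors are i.i.d., centered, of variance $\sigma^2$, and independent of the design. Comte and Marie \cite{CM21} give the estimator of Nadaraya \cite{N64} and Watson \cite{W64} a second bandwidth. Their \textit{two bandwidths Nadaraya-Watson} (2bNW) estimator is $\widehat b_{n,h,h'}:=\widehat{bf}_{n,h}/\widehat f_{n,h'}$, where
\[
\widehat{bf}_{n,h}(x):=\frac1n\sum_{i=1}^nY_iK_h(X_i-x)
\quad\textrm{and}\quad
\widehat f_{n,h'}(x):=\frac1n\sum_{i=1}^nK_{h'}(X_i-x).
\]
They assume neither that $b$ is bounded nor that $f$ is bounded from below. Instead, they bound $f$ and $b^2f$, and measure the error on the level set $\Sm:=\{f\ge m\}$. With the quotient set to zero where $\widehat f_{n,h'}\le m/2$, the proof of their Proposition 2.4 gives
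\begin{equation}\label{CM}
\E\int_{\Sm}(\widehat b_{n,h,h'}-b)^2f
\le\frac{\mathfrak c}{m^2}\left(\E\|\widehat{bf}_{n,h}-bf\|_2^2+\E\|\widehat f_{n,h'}-f\|_2^2\right).
\end{equation}
This inequality is their reason for selecting $h$ and $h'$ separately, by the method of Goldenshluger and Lepski \cite{GL11} (GL) or by that of Lacour {\it et al.} \cite{LMR17} (PCO). They point out that the factor $m^{-2}$ may damage the rate. The same factor appears in the extension to general kernels by Halconruy and Marie \cite{HM20}, Corollary 3.4. How much of this loss is due to the separate selection, how much to the use of a quotient, and how much to the problem itself?

To our knowledge, the existing results do not answer this question. Bertin {\it et al.} \cite{BFP26} study the pointwise risk of the 2bNW estimator for dependent data, with $f$ locally bounded from below. Optimal rates in regions of low design density are known when the regularity is imposed on $b$: see Ga\"iffas \cite{G05}, Antoniadis {\it et al.} \cite{APS14}, and Schmidt-Hieber and Zamolodtchikov \cite{SZ24}. Holzmann and Meister \cite{HoM26} likewise put the regularity on the ratio when estimating a ratio of densities, and Patschkowski and Rohde \cite{PR16} estimate $f$ itself where it is small. In \cite{CM21} the regularity is imposed on $bf$ and $f$. Both the size and the roughness of $b$ can then grow as $f$ decreases.

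We show that each of the three causes has its own cost. Let $bf$ and $f$ have Nikol'ski regularity $\beta$, and let $f$, $b^2f$ and $\int b^2f$ be bounded. Let the noise be Gaussian with fixed $\sigma\in(0,1]$, let $K$ have high enough order, and let $n^{-\delta}\le m\le m_0$ for small constants $\delta,m_0>0$. The smallest possible worst-case risk is then of order $n^{-2\beta/(2\beta+1)}$ times the following factor.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|ccc}
Estimators allowed & $\beta<1/2$ & $\beta=1/2$ & $\beta>1/2$\\ \hline
Trimmed 2bNW, rate optimal denominator & $m^{-2}$ & $m^{-2}$ & $m^{-2}$\\
Trimmed 2bNW, any selection from a grid & $m^{-\frac{2\beta+2}{2\beta+1}}$ & $m^{-3/2}$ & $m^{-\frac{2\beta+2}{2\beta+1}}$\\
All estimators & $m^{-\frac{2}{2\beta+1}}$ & $m^{-1}\sqrt{\log(1/m)}$ & $m^{-1}$
\end{tabular}
\end{center}
So the power in (\ref{CM}) is exact for the strategy of \cite{CM21}. It is lowered by undersmoothing the denominator, but no pair of bandwidths reaches the minimax power.

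The last line is a special case of our main result, which covers all regularities, all $m\le m_0$ and all $\sigma\in[0,1]$. Its two bounds match, except for a logarithm in the terms due to the spacing of the design. For equal regularities and fixed $\sigma$, uniformly consistent estimation on $\{f\ge n^{-\nu}\}$ turns out to be possible exactly when $\nu<\beta/(\beta+1)$, whereas (\ref{CM}) requires $\nu<\beta/(2\beta+1)$.

Section \ref{sec_minimax} deals with the minimax risk and Section \ref{sec_quotient} with quotients. Section \ref{sec_estimator} constructs the estimator behind the minimax upper bound. The proofs are in Section \ref{sec_proofs}.

\medskip\noindent
\textbf{Notations:}
\begin{enumerate}
\item $K_h:=K(\cdot/h)/h$, and $\|\varphi\|_{2,f,\mathcal S}^2:=\int_{\mathcal S}\varphi^2f$. The norm of $\mathbb L^p(I,dx)$ is $\|.\|_{p,I}$, the Lebesgue measure of $I$ is $|I|$, and $\osc_I\varphi:=\sup_I\varphi-\inf_I\varphi$.
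\item Let $\ell$ be the largest integer strictly below $\beta$. The Nikol'ski ball $\mathcal H(\beta,L)$ consists of the functions whose weak derivative of order $\ell$ satisfies $\|\varphi^{(\ell)}(\cdot+t)-\varphi^{(\ell)}\|_2\le L|t|^{\beta-\ell}$ for all $t$.
\item $\R_j[x]$ is the space of polynomials of degree at most $j$.
\item The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on the parameters $\beta_1,\beta_2,L$ of Assumption \ref{class}, unless otherwise stated.
\end{enumerate}

\section{Bounds on the minimax MISE on a level set}\label{sec_minimax}
We bound the quantities which enter the constants of Proposition 2.4 and Remark 2.5 of \cite{CM21}, and no others. Fix $\beta_1,\beta_2,L>0$.

\begin{assumption}\label{class}
The pair $(b,f)$ satisfies $bf\in\mathcal H(\beta_1,L)$, $f\in\mathcal H(\beta_2,L)$ and
\[
\|f\|_\infty\le L,\qquad\|b^2f\|_\infty\le L,\qquad\int_\R b^2f\le L.
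\]
\end{assumption}
\noindent
Let $\mathcal P$ be the set of these pairs. The maximal Mean Integrated Squared Error (MISE) of an estimator is
\[
\Risk(\widehat b):=\sup_{(b,f)\in\mathcal P}\E(\|\widehat b-b\|_{2,f,\Sm}^2).
\]
Set $v:=\sigma^2/n$ and $\alpha_j:=2\beta_j/(2\beta_j+1)$ for $j=1,2$. Define
\[
\Gamma(m):=\begin{cases}
m^{-1}&\textrm{if }\beta_2>1/2,\\
m^{-1}\log(1/m)^{1/2}&\textrm{if }\beta_2=1/2,\\
m^{-2/(2\beta_2+1)}&\textrm{if }\beta_2<1/2,
\end{cases}
\]
and, for $t>0$,
\[
\rho(t):=1\wedge\left(\frac{v^{\alpha_1}}{m}+\Gamma(m)v^{\alpha_2}+\frac{t^{2\beta_1}}{m}+\frac{t^{2\beta_2}}{m^2}\right).
\]

\begin{theorem}\label{lower}
There exist $\mathfrak c,m_0>0$, depending only on $\beta_1,\beta_2,L$, such that for every $n\ge1$, $m\in(0,m_0]$ and $\sigma\in[0,1]$, if $\varepsilon_1\sim\mathcal N(0,\sigma^2)$, then
\[
\inf_{\widehat b}\Risk(\widehat b)\ge\mathfrak c\,\rho\left(\frac1{nm}\right),
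\]
where the infimum is over all estimators.
\end{theorem}
\noindent
The first two terms of $\rho$ are due to the noise. The other two remain when $\sigma=0$, and $1/(nm)$ is the spacing of the design at level $m$. The terms involving $\beta_1$ are obtained with $f$ known and $|b|\le1$. The next result shows that no term is missing.

\begin{theorem}\label{upper}
There exists $\mathfrak C>0$, depending only on $\beta_1,\beta_2,L$, with the following property. For every $n\ge2$, $m\in(0,1/2]$ and $\sigma\in[0,1]$, and every centered noise of variance $\sigma^2$, the estimator $\widetilde b$ of Section \ref{sec_estimator}, which uses $m,\sigma,\beta_1,\beta_2,L$, satisfies
\[
\Risk(\widetilde b)\le\mathfrak C\rho\left(\frac{\log n}{nm}\right).
\]
\end{theorem}
\noindent
The two bounds agree up to constants whenever the first two terms dominate the upper bound. They always agree up to $(\log n)^{2(\beta_1\vee\beta_2)}$. For fixed $m$ we recover the familiar sum of a noisy rate and a noiseless one; compare Kohler and Krzy\.zak \cite{KK13} and DeVore {\it et al.} \cite{DNPPS25}. What is new is the dependence on $m$, in which the numerator and the denominator play different roles. Comparing the four terms gives the following regimes.

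\begin{corollary}\label{regimes}
Let $\beta_1\ge\beta_2=\beta$, let the noise be Gaussian with fixed $\sigma\in(0,1]$, and let $m=n^{-\nu}$ with fixed $\nu>0$. Set $\nu_*:=(2\beta/(2\beta+1))^2$ if $\beta\ge1/2$, and $\nu_*:=2\beta/(2\beta+3)$ otherwise. As $n\to\infty$, the minimax risk is
\begin{itemize}
\item[(i)] of order $\Gamma(m)n^{-2\beta/(2\beta+1)}$ if $\nu<\nu_*$;
\item[(ii)] of order $n^{-2\beta+(2\beta+2)\nu}$, up to a factor at most $(\log n)^{2\beta}$, if $\nu_*\le\nu<\beta/(\beta+1)$;
\item[(iii)] of order $1$ if $\nu\ge\beta/(\beta+1)$.
\end{itemize}
\end{corollary}
\noindent
{\bf Example.} For $\beta_1=\beta_2=2$ and $m=n^{-2/5}$, the right-hand side of (\ref{CM}) is of order $1$ in the worst case, while the minimax risk is of order $n^{-2/5}$.

\section{Bounds on the MISE of the 2bNW estimator with selected bandwidths}\label{sec_quotient}
In this section the constants may also depend on $K$ and $\sigma$.

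\begin{assumption}\label{kernel}
The kernel $K$ is even, $\int K=1$ and $\sup_y(1+y^2)|K(y)|<\infty$. The deterministic collection $\mathcal H_n\subset[1/n,1]$ has at most $n$ elements. The noise is Gaussian with fixed $\sigma\in(0,1]$.
\end{assumption}
\noindent
A \textit{trimmed 2bNW estimator} is an estimator of the form
\[
\widehat b=\widehat b_{n,\widehat h,\widehat h'}\mathbf 1_{\widehat A},
\]
where $\widehat h,\widehat h'\in\mathcal H_n$ and $\widehat A\subset\{\widehat f_{n,\widehat h'}\ne0\}$ depend on the data in any measurable way. This covers the plain quotient, the trimming used for (\ref{CM}), and the single bandwidth estimator tuned by cross-validation.

\begin{theorem}\label{quotient}
Under Assumption \ref{kernel}, there exist $\delta,m_0>0$ such that the following holds for all large $n$ and all $m\in[n^{-\delta},m_0]$.
\begin{itemize}
\item[(i)] Every trimmed 2bNW estimator satisfies
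\[
\Risk(\widehat b)\gtrsim m^{-(2\beta_2+2)/(2\beta_2+1)}n^{-\alpha_2}.
\]
\item[(ii)] If moreover $\sup_{\mathcal P}\E(\|\widehat f_{n,\widehat h'}-f\|_2^2)\le\mathfrak An^{-\alpha_2}$ for a constant $\mathfrak A$, then
\[
\Risk(\widehat b)\gtrsim m^{-2}n^{-\alpha_2}.
\]
Here the constant and the required size of $n$ also depend on $\mathfrak A$.
\end{itemize}
\end{theorem}
\noindent
With a dyadic collection and a kernel of high enough order, the oracle inequalities for the GL and PCO density estimators imply the hypothesis of (ii). So these rules lose the full factor $m^{-2}$, however the numerator is tuned. Both parts of the theorem are sharp when $\beta_1\ge\beta_2$.

\begin{proposition}\label{quotient_upper}
Under Assumption \ref{kernel}, take $\widehat A=\{\widehat f_{n,h'}>0,\ |\widehat{bf}_{n,h}|\le2(L/m)^{1/2}\widehat f_{n,h'}\}$. Assume that $\int|y|^j|K(y)|dy<\infty$ and $\int y^jK(y)dy=0$ for $1\le j\le\lceil\beta_1\vee\beta_2\rceil$. Let $h\asymp n^{-1/(2\beta_1+1)}$ and $m\in[n^{-\delta},1]$, with $\delta$ small enough.
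\begin{itemize}
\item[(i)] If $h'\asymp(m/n)^{1/(2\beta_2+1)}$, then $\Risk(\widehat b)\lesssim m^{-1}n^{-\alpha_1}+m^{-(2\beta_2+2)/(2\beta_2+1)}n^{-\alpha_2}$.
\item[(ii)] If $h'\asymp n^{-1/(2\beta_2+1)}$, then the denominator is rate optimal and $\Risk(\widehat b)\lesssim m^{-1}n^{-\alpha_1}+m^{-2}n^{-\alpha_2}$.
\end{itemize}
\end{proposition}

\begin{remark}
In the example behind Theorem \ref{quotient}, $f$ is of order $m$ on an interval of length about $1/m$. On a part of bounded length, $b$ is of order $m^{-1/2}$ and $f$ oscillates, which calls for a small $h'$. On the long remaining part, $b$ is constant and a small bandwidth costs variance. For fixed $m$, the function $b$ is bounded uniformly in $n$. So the example also meets the moment conditions of Corollaries 3.3 and 4.3 of \cite{CM21}.
\end{remark}

\section{An estimation procedure based on local rational fits}\label{sec_estimator}
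Theorem \ref{quotient} suggests that the resolution should depend on the local size of $b$. We use recursive dyadic splitting, in the tradition of Birman and Solomjak \cite{BS67} and Binev {\it et al.} \cite{BCDDT05}. On each cell we fit a ratio $P/Q$ through the residual $YQ-P$, as in Levy \cite{L59}. This residual is projected on a space of polynomials, like the residual of Anderson and Rubin \cite{AR49} on a space of instruments.

The data are split into two halves. Since halving $n$ only changes constants, we assume that two independent samples of size $n\ge2$ are available. For fewer observations the zero estimator satisfies Theorem \ref{upper}. Set
\[
r:=\lceil\beta_1\vee\beta_2\rceil,\qquad\gamma_0:=\frac1{4(r+1)},\qquad k:=\kappa\log n,\qquad s:=\frac{4k}{nm},
\]
where $\kappa$ is a large constant depending only on $r$. If $\rho(s)=1$, set $\widetilde b:=0$. Otherwise, consider
\[
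h_j:=v^{1/(2\beta_j+1)}\ ;\ j=1,2,\qquad h_0:=h_2m^{2/(2\beta_2+1)},\qquad B(h)^2:=\frac1\vartheta\left(\frac{h_2}h\right)^{\beta_2+1/2},
\]
where $\vartheta:=\log(1/m)^{1/2}$ if $\beta_2=1/2$ and $\vartheta:=1$ otherwise. A \textit{cell} is an interval $[j2^is,(j+1)2^is)$ with $i,j\in\mathbb Z$. Let $H$ be the largest cell length not exceeding $s\vee(h_1\wedge h_2)$.

\medskip\noindent
\textbf{The partition (first sample).} For a cell $I$, define $\widehat Q_I\in\R_r[x]$ by
\[
\int_I\widehat Q_Ip=\frac1n\sum_{i:X_i\in I}p(X_i)\ ;\ \forall p\in\R_r[x].
\]
If $|I|\le s$, let $\widehat f_I:=\widehat Q_I$. If $|I|>s$, let $\widehat f_I$ equal $\widehat Q_J$ on each cell $J\subset I$ of length $s$. Set
\[
M_I:=\|\widehat f_I\|_{\infty,I}\quad\textrm{and}\quad\tau_I:=\frac k{n(|I|\wedge s)}\ge\frac m4.
\]
The cell $I$ is called
\begin{itemize}
\item \textit{thin} if $M_I\le\tau_I$;
\item \textit{flat} if it is not thin and $\widehat f_I\ge(1-\gamma_0)M_I$ on $I$;
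\item \textit{steep} if it is neither thin nor flat;
\item \textit{heavy} if it is flat, $|I|>s\vee h_0$, and $|Y_i|>B(|I|)$ for more than half of the $X_i$'s in $I$.
\end{itemize}
Start from the cells of length $H$, and recursively halve every steep or heavy cell. The procedure stops almost surely, because a cell of length at most $s$ containing at most one observation is thin. The final cells are called \textit{leaves}.

\medskip\noindent
\textbf{The fit (second sample).} Consider the vectors indexed by $\{i:X_i\in I\}$, with the scalar product $\langle y,z\rangle_I:=n^{-1}\sum_iy_iz_i$ and its norm $\|.\|_I$. A function is identified with the vector of its values at these $X_i$'s. Let $\Pi_I$ be the orthogonal projection on $\R_{3r}[x]$, and
\[
\crit_I(P,Q):=\|\Pi_I(YQ-P)\|_I.
\]
For $x\in I$ and $\Lambda\ge1$, set $F_{I,\Lambda}(x):=P(x)$, where $(P,Q)$ is a measurably chosen solution of
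\begin{equation}\label{fit}
\min\{\crit_I(P,Q):P,Q\in\R_r[x],\ Q(x)=1,\ \|Q\|_{\infty,I}\le\Lambda\}.
\end{equation}
This is a convex problem. The normalization at $x$ prevents a spurious pole at the point of estimation. Finally, $\widetilde b$ is the truncation to $[-(L/m)^{1/2},(L/m)^{1/2}]$ of the function equal to
\begin{itemize}
\item $F_{I,2}$ on a flat leaf $I$;
\item $0$ on a thin leaf of length at least $s$;
\item $F_{I,4M_I/m}$ on a thin leaf of length less than $s$, where $I$ is its parent.
\end{itemize}

\begin{remark}
The purpose of $\widetilde b$ is to show that Theorem \ref{lower} is sharp, and we do not claim that it is adaptive. We also leave open whether the logarithm in Theorem \ref{upper} can be removed, and what the exact risk of the best quotient is for $m<n^{-\delta}$.
\end{remark}

\section{Proofs}\label{sec_proofs}
Throughout, $g:=bf$. We fix an even $C^\infty$ function $\chi:\R\to[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. If $\varphi$ is smooth and $\|\varphi^{(j)}\|_2\le Ah^{-j}$ for $j=\ell,\ell+1$, then
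\begin{equation}\label{seminorm}
\|\varphi^{(\ell)}(\cdot+t)-\varphi^{(\ell)}\|_2\le2Ah^{-\ell}\left(1\wedge\frac{|t|}h\right),
\quad\textrm{so that}\quad\varphi\in\mathcal H(\beta,2Ah^{-\beta}).
\end{equation}

\subsection{Proof of Theorem \ref{lower}}
\textbf{Step 1. Four families of models.} Let $\mathfrak c_0\le1/16$ be a small constant and $m\le m_0:=\mathfrak c_0^2$. Let $\mathcal L\subset[1,\mathfrak c_0/m]$ be one of the sets in the table below, and let $J$ be its cardinality. For $\lambda\in\mathcal L$, set $\chi_\lambda:=\chi((\cdot-x_\lambda)/\lambda)$, with the $x_\lambda$'s chosen so that the supports are disjoint. Let $f_*\le L$ be a smooth density in $\mathcal H(\beta_2,L/2)$, with compact support disjoint from them. Define
\[
f_0:=2m\sum_{\lambda\in\mathcal L}\chi_\lambda+pf_*,\qquad
g_0:=m\sum_{\lambda\in\mathcal L}B_\lambda\chi_\lambda,\qquad
B_\lambda^2:=\frac{\mathfrak c_0}{Jm\lambda}.
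\]
The first part of $f_0$ has mass at most $16\mathfrak c_0$, and $p\in[0,1]$ makes $f_0$ a density.

Fix a nonzero smooth $\psi$, compactly supported in $(0,1)$, with $\int\psi=0$ and $|\psi|\le1$. Divide each $[x_\lambda,x_\lambda+\lambda]$ into $N$ equal intervals, and let $\psi_{\lambda,j}$ be $\psi$ transported affinely to the $j$-th one. For $\omega\in\{0,1\}^{JN}$, set $\Psi_\omega:=\sum_{\lambda,j}\omega_{\lambda,j}\psi_{\lambda,j}$. For $\eta\in(0,1]$, consider the following families, where $b=g/f$ and $0/0=0$.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{c|ccc|cc}
&$\mathcal L$&$f$&$g$&$D$&$\beta$\\ \hline
(a)&$\{\mathfrak c_0/m\}$&$f_0$&$\eta m\Psi_\omega$&$m^{-1-2\beta_1}$&$\beta_1$\\
(b)&$\{\mathfrak c_0/m\}$&$f_0+\eta m\Psi_\omega$&$g_0$&$m^{-1-2\beta_2}$&$\beta_2$\\
(c)&$\{1\}$&$f_0+\eta m\Psi_\omega$&$g_0$&$m^{-2}$&$\beta_2$\\
(d)&$\{2^j:1\le2^j\le m^{-1/2}\}$&$f_0+\eta m\Psi_\omega$&$g_0$&$m^{-2}$&$1/2$
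\end{tabular}
\end{center}
Family (d) is used only when $\beta_2=1/2$.

\medskip\noindent
\textbf{Step 2. Membership of $\mathcal P$.} In each family $b^2f\le\mathfrak c_0$ and $\int b^2f\le4\mathfrak c_0$, and $m\le f\le3m$ on the intervals $[x_\lambda,x_\lambda+\lambda]$. The derivatives of any fixed order of $f_0-pf_*$ and of $g_0$ have $\mathbb L^2$-norm $O((\mathfrak c_0m)^{1/2})$. By (\ref{seminorm}), we can fix $\mathfrak c_0$ so that the three bounds displayed in Assumption \ref{class} hold, $f_0\in\mathcal H(\beta_2,3L/4)$ and $g_0\in\mathcal H(\beta_1,L)$.

If $\mathcal L=\{\lambda\}$, then (\ref{seminorm}) puts $\Psi_\omega$ in a Nikol'ski ball of regularity $\beta$ and radius $O(\lambda^{1/2}(N/\lambda)^\beta)$. In Family (d),
\[
\|\Psi_\omega(\cdot+t)-\Psi_\omega\|_2\lesssim\sum_{\lambda\in\mathcal L}\lambda^{1/2}\left(1\wedge\frac{N|t|}\lambda\right)\lesssim(N|t|)^{1/2}.
\]
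So each family is contained in $\mathcal P$ as soon as $\eta^2\le\mathfrak c_1(1\wedge DN^{-2\beta})$, for a small constant $\mathfrak c_1$.

\medskip\noindent
\textbf{Step 3. Assouad's lemma.} Changing $\omega_{\lambda,j}$ modifies $(b,f)$ on the corresponding interval only. The change in $b$ has squared norm $\asymp\eta^2/(JN)$ in $\mathbb L^2(m\,dx)$. Let $\mathfrak h^2$ be the squared Hellinger distance between the two laws of $(X_1,Y_1)$. These laws agree outside the interval, so
\[
\mathfrak h^2\le4m\lambda/N\le1.
\]
If $\sigma>0$, the Kullback-Leibler divergence also gives
\[
\mathfrak h^2\lesssim\frac{\eta^2m\lambda}N+\frac{\eta^2}{JN\sigma^2}\lesssim\frac{\eta^2}{JN\sigma^2},
\]
because $m\lambda\lesssim1/J$. Thus $n\mathfrak h^2\lesssim1$ if either $N\ge nm\max\mathcal L$ or $\eta^2\le JNv$. In both cases the affinity $(1-\mathfrak h^2/2)^n$ of the two sample laws is bounded from below. Assouad's lemma (Tsybakov \cite{T09}, Theorem 2.12) then shows that any estimator of $\omega$ makes $\gtrsim JN$ errors in expectation, for some $\omega$. Hence $\Risk(\widehat b)\gtrsim\eta^2$.

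Use the first condition with $N=n$ in (a), and with $N=\lceil nm\rceil$ in (c). This gives the lower bounds
\[
1\wedge m^{-1}(nm)^{-2\beta_1}\quad\textrm{and}\quad1\wedge m^{-2}(nm)^{-2\beta_2}.
\]
For $\sigma>0$, use the second condition with $N=\lceil(D/(Jv))^{1/(2\beta+1)}\rceil$. Since $D/(Jv)\gtrsim1$, this gives $1\wedge D^{1/(2\beta+1)}(Jv)^{2\beta/(2\beta+1)}$. In the four families, the second member of this minimum is of order
\[
m^{-1}v^{\alpha_1},\qquad m^{-1}v^{\alpha_2},\qquad m^{-2/(2\beta_2+1)}v^{\alpha_2},\qquad m^{-1}(v\log(1/m))^{1/2}.
\]
The maximum of the bounds obtained is $\gtrsim\rho(1/(nm))$.\qed

\subsection{Proof of Theorem \ref{upper}}
Write $\rho:=\rho(s)$, which is of order $\rho(\log(n)/(nm))$. The zero estimator has risk at most $L$, so we assume $\rho<1$. Set $w:=m^{1/(2\beta_2)}$. From $s^{2\beta_2}\le m^2$ and $s\ge1/(nm)$ we get $s\le w^2$ and $w\ge n^{-1/(2\beta_2+2)}$, while $h_2\le n^{-1/(2\beta_2+1)}$. Since $v=h_2v^{\alpha_2}$,
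\begin{equation}\label{scales}
s\le w^2,\qquad H\le w\le1,\qquad\frac{v(\log n)^3}{mw}\lesssim\rho.
\end{equation}
Sums and maxima over lengths are always over cell lengths. For $h_0<h\le h_2$, both $\vartheta B(h)^2h^{2\beta_2}$ and $v/(\vartheta hB(h)^2)$ are equal to $v^{\alpha_2}(h/h_2)^{\beta_2-1/2}$. Distinguishing the three cases in the definition of $\Gamma$, we obtain
\begin{equation}\label{balance}
\frac{h_0^{2\beta_2}}{m^2}+\sum_{h_0<h\le h_2}\frac{(1+B(h)^2)h^{2\beta_2}}m+\max_{h_0<h\le h_2}\frac v{mhB(h)^2}\lesssim\Gamma(m)v^{\alpha_2}\le\rho.
\end{equation}
If $\sigma=0$, the range of $h$ is empty and no cell is heavy.

\subsubsection{Preliminaries and four lemmas}
\textbf{Approximation.} Both $f$ and $g$ have squared $\mathbb L^2$-norm at most $L$. We use two classical facts (see DeVore and Lorentz \cite{DL93}). First, let $\varphi\in\mathcal H(\beta,L)$ with $\|\varphi\|_2\lesssim1$. For intervals of a common length $h\lesssim1$ and of bounded overlap, Whitney's inequality gives
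\begin{equation}\label{whitney}
\sum_I\inf_{p\in\R_{j-1}[x]}\|\varphi-p\|_{2,I}^2\lesssim h^{2(\beta\wedge j)}\ ;\ 1\le j\le r+1.
\end{equation}
Second, by Remez's inequality, every nonzero $p\in\R_j[x]$ satisfies
\begin{equation}\label{remez}
|\{x\in I:|p(x)|\le t\|p\|_{\infty,I}\}|\le4t^{1/j}|I|.
\end{equation}
We also need, for integers $1\le j<\beta_2$ and Borel sets $E$,
\begin{equation}\label{derivative}
\int_E|f^{(j)}|\lesssim w^{-j}(1+(m|E|)^{1/2}).
\end{equation}
To see this, take a Schwartz function $\Phi$ whose Fourier transform is $1$ on $[-1,1]$. Then $\|(\Phi_w*f)^{(j)}\|_1\lesssim w^{-j}$, because $\|f\|_1=1$. The Fourier transform of $f$ has squared norm $O(T^{-2\beta_2})$ outside $[-T,T]$, so $\|(f-\Phi_w*f)^{(j)}\|_2\lesssim w^{\beta_2-j}=m^{1/2}w^{-j}$. The Cauchy-Schwarz inequality gives (\ref{derivative}).

Let $P_I$ and $Q_I$ be the projections of $g$ and $f$ on $\R_r[x]$ in $\mathbb L^2(I)$. Define $f_I$ like $\widehat f_I$, with $Q_J$ in place of $\widehat Q_J$. Set $\mu(I):=\int_If$, $\phi_I:=\mu(I)/|I|$ and
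\[
e_1(I):=\|g-P_I\|_{2,I}^2,\quad e_2(I):=\|f-Q_I\|_{2,I}^2,\quad d(I):=\|f-f_I\|_{2,I}^2,\quad T_I:=\int_I(bQ_I-P_I)^2f.
\]
By (\ref{whitney}), $\sum_{|I|=h}e_j(I)\lesssim h^{2\beta_j}$. By expansion in Legendre polynomials, the projection of a function $\varphi$ is bounded on $I$ by $(r+1)|I|^{-1/2}\|\varphi\|_{2,I}$, and also by $(r+1)^2|I|^{-1}\|\varphi\|_{1,I}$. Since $|g|\le(Lf)^{1/2}$,
\begin{equation}\label{projections}
\phi_I\le\|Q_I\|_{\infty,I}\le(r+1)^2\phi_I\quad\textrm{and}\quad\|P_I\|_{\infty,I}^2\lesssim\phi_I.
\end{equation}

\medskip\noindent
\textbf{Two events.} Let $\gamma\in(0,1)$ be a small constant. It will be subject to finitely many conditions, which involve $r$ only. Let $\pi$ be the law of $(X_1,Y_1)$. For $j=1,2$, let $\Omega_j$ be the event on which the empirical measure $\pi_n$ of the $j$-th sample satisfies
\begin{equation}\label{VC}
|\pi_n(A)-\pi(A)|\le\gamma(\pi(A)+k/n)\quad\textrm{for every product of intervals }A.
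\end{equation}
We use the relative deviation inequalities of Vapnik and Chervonenkis (see \cite{BBL05}, Theorem 5.1). They state that each of $\sup_A(\pi-\pi_n)(A)/\pi(A)^{1/2}$ and $\sup_A(\pi_n-\pi)(A)/\pi_n(A)^{1/2}$ exceeds $t$ with probability at most $4(2n+1)^4e^{-nt^2/4}$. Taking $t=\gamma(k/n)^{1/2}$ and then $\kappa$ large, we get
\begin{equation}\label{failure}
\mathbb P(\Omega_1^c\cup\Omega_2^c)\lesssim n^{-2r}\le s^{2\beta_1}.
\end{equation}
The level sets of $p\in\R_{4r}[x]$ consist of a bounded number of intervals. Integrating (\ref{VC}) over the levels gives
\begin{equation}\label{VCpoly}
\left|\frac1n\sum_{i:X_i\in I}p(X_i)-\int_Ipf\right|\le\mathfrak c_r\gamma\|p\|_{\infty,I}\left(\mu(I)+\frac kn\right).
\end{equation}
Apply this to the Legendre polynomials and use $\phi_J\le\|Q_J\|_{\infty,J}$. For small $\gamma$, on $\Omega_1$, every cell satisfies $\|\widehat f_I-f_I\|_{\infty,I}\le\gamma_0(M_I+\tau_I)/8$. Therefore,
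\begin{equation}\label{types}
\begin{array}{ll}
I\textrm{ thin:}&\|f_I\|_{\infty,I}\le2\tau_I,\\[3pt]
I\textrm{ flat:}&f_I\ge\frac34M_I\ \textrm{ and }\ \frac23M_I\le Q_I\le\frac43M_I\ \textrm{ on }I,\\[3pt]
I\textrm{ steep:}&\osc_If_I\ge\gamma_0M_I/2.
\end{array}
\end{equation}
For the second line, $Q_I-M_I$ is the projection of $f_I-M_I$, which is bounded by $5\gamma_0M_I/4$. For the third, $\osc_I\widehat f_I\ge\gamma_0M_I$, because $I$ is not flat and $\int_I\widehat f_I\ge0$. Moreover, a cell which is not thin has $k/(n|I|)\le M_I\lesssim1$. So, on $\Omega_1$, only $O(\log n)$ lengths occur in the construction.

\medskip\noindent
\textbf{Fitting cells.} These are the flat leaves and the parents of the thin leaves of length less than $s$. Such a parent is steep and has length at most $s$. By (\ref{projections}) and (\ref{types}), on $\Omega_1$ every fitting cell satisfies
\begin{equation}\label{fitting}
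M_I/2\le\|Q_I\|_{\infty,I}\le2M_I,\qquad\|f_I\|_{\infty,I}\le2M_I,\qquad\mu(I)\asymp M_I|I|\ge k/n,
\end{equation}
with constants depending only on $r$. A fitting cell is \textit{regular} if $d(I)\le\gamma_1M_I^2|I|$. The constant $\gamma_1\in(0,1)$ depends only on $r$ and is fixed in the proof of Lemma \ref{critical}. A regular cell satisfies
\begin{equation}\label{regular}
\int_If^2\le10M_I^2|I|.
\end{equation}
A regular fitting cell which is steep is called \textit{critical}. Let $\E'$ denote the conditional expectation given the first sample.

\begin{lemma}\label{local}
On $\Omega_1$, let $I$ be a regular fitting cell, $\Lambda\ge1$, and $G\subset I$ a Borel set on which $Q_I\ge\|Q_I\|_{\infty,I}/\Lambda$, all determined by the first sample. Then,
\[
\E'\left(\mathbf 1_{\Omega_2}\int_G(F_{I,\Lambda}-b)^2f\right)\lesssim\Lambda^2(T_I+vM_I^2)\left(\frac1{M_I^2}+\frac1{\mu(I)}\int_G\frac f{Q_I^2}\right).
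\]
\end{lemma}

\begin{lemma}\label{residual}
On $\Omega_1$, every fitting cell satisfies $T_I\lesssim M_Ie_1(I)+e_2(I)$. Every regular flat leaf with $|I|>s\vee h_0$ also satisfies
\[
T_I\lesssim M_Ie_1(I)+M_I(1+B(|I|)^2)e_2(I)+d(I).
\]
\end{lemma}

\begin{lemma}\label{count}
The number $N_{\rm flat}$ of flat leaves satisfies $v\E(N_{\rm flat}\mathbf 1_{\Omega_1})\lesssim\rho$.
\end{lemma}

\begin{lemma}\label{critical}
For $R\in\{1,2,4,\dots\}$, let $N_R$ be the number of critical cells of length $s/R$. On $\Omega_1$, these cells satisfy $M_I\asymp mR$, and with $\beta':=\beta_2\wedge2$,
\[
N_R\lesssim s^{2\beta'-1}m^{-2}R^{-2\beta'-1}.
\]
If $\beta_2>2$, then also $R^3N_R\lesssim1/m$.
\end{lemma}

\subsubsection{Steps of the proof}
On $\Sm$ we have $|b|\le(L/m)^{1/2}$. So the truncation can only reduce the error there, and
\begin{equation}\label{trivial}
(\widetilde b-b)^2f\le4Lf/m\le4Lf^2/m^2\quad\textrm{on }\Sm.
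\end{equation}
By (\ref{failure}), the complement of $\Omega_1\cap\Omega_2$ contributes $O(\rho)$ to the risk. We now work on $\Omega_1\cap\Omega_2$.

\medskip\noindent
\textbf{Step 1. Long thin leaves and cells which are not regular.} On a thin leaf with $|I|\ge s$ we have $|f_I|\le m/2$, so $f\le2(f-f_I)$ on $I\cap\Sm$. On a fitting cell which is not regular, $\int_If^2\le2d(I)+8M_I^2|I|\lesssim d(I)$. In both cases, (\ref{trivial}) bounds the loss on $I$ by $O(d(I)/m^2)$. The leaves are disjoint, so the total is
\[
\lesssim m^{-2}\sum_{h\le s}\sum_{|J|=h}e_2(J)\lesssim s^{2\beta_2}/m^2\le\rho.
\]

\noindent
\textbf{Step 2. Regular flat leaves.} By (\ref{types}), Lemma \ref{local} applies with $G=I$ and $\Lambda=2$. It bounds the conditional risk on $I$ by $O(T_I/M_I^2+v)$. Use the first bound of Lemma \ref{residual} when $|I|\le s\vee h_0$, and the second one otherwise, in which case $h_0<|I|\le h_2$. Since $M_I\ge m/4$,
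\[
\sum_I\frac{T_I}{M_I^2}\lesssim\frac{H^{2\beta_1}}m+\frac{(s\vee h_0)^{2\beta_2}}{m^2}+\sum_{h_0<h\le h_2}\frac{(1+B(h)^2)h^{2\beta_2}}m\lesssim\rho,
\]
by (\ref{balance}) and $H\le s\vee h_1$. Lemma \ref{count} controls the sum of the terms $v$.

\medskip\noindent
\textbf{Step 3. Critical cells.} By (\ref{trivial}) and Lemma \ref{critical}, the loss on a critical cell is $O(\mu(I)/m)=O(s)$. The total is therefore $\lesssim s\sum_RN_R\lesssim s^{2\beta'}/m^2$. This is at most $\rho$ if $\beta_2\le2$. It is also at most $\rho$ if $\beta_2>2$ and $\beta_1\le1$, because then $s^4/m^2\le(s^{2\beta_1}/m)^2$.

Assume now that $\beta_1>1$ and $\beta_2>2$. For a critical cell $I$ of length $s/R$, let
\[
G:=\{x\in I\cap\Sm:Q_I(x)\ge f(x)/2\}.
\]
By (\ref{trivial}), the loss on $(I\cap\Sm)\setminus G$ is $O(e_2(I)/m^2)$. On $G$ we have $Q_I\ge m/2\ge\|Q_I\|_{\infty,I}/\Lambda$, with $\Lambda=4M_I/m\asymp R$. Moreover, $\int_Gf/Q_I^2\le4|I|/m$ and $\mu(I)\asymp mR|I|$. By Lemmas \ref{local} and \ref{residual}, the conditional risk on the thin children of $I$ is
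\[
\lesssim\frac{R^2e_1(I)}m+\frac{Re_2(I)}{m^2}+vR^3.
\]
There are $O(\log n)$ values of $R$. By Lemma \ref{critical} and (\ref{scales}), the sum over all critical cells is
\[
\lesssim\frac{s^{2\beta_1}}m\sum_RR^{2-2\beta_1}+\frac{s^{2\beta_2}}{m^2}\sum_RR^{1-2\beta_2}+\frac{v\log n}m\lesssim\rho.
\]
The three steps cover all the leaves, which proves the theorem.\qed

\subsubsection{Proof of Lemma \ref{local}}
Let $p\in\R_{2r}[x]$ be nonzero. By (\ref{remez}), (\ref{fitting}), (\ref{regular}) and the Cauchy-Schwarz inequality, there is $t>0$, depending only on $r$, such that the set $\{|p|\le t\|p\|_{\infty,I}\}$ carries at most half of $\mu(I)$. So $\int_Ip^2f\ge t^2\|p\|_{\infty,I}^2\mu(I)/2$. Applying (\ref{VCpoly}) to $p^2$, with $\gamma$ small, we get
\begin{equation}\label{equivalence}
\|p\|_I^2\gtrsim\mu(I)\|p\|_{\infty,I}^2\quad\textrm{on }\Omega_2.
\end{equation}
Fix $x\in G$, and let $(P,Q)$ solve (\ref{fit}). The pair $(P_0,Q_0):=(P_I,Q_I)/Q_I(x)$ is admissible in (\ref{fit}). The polynomial $\Delta:=PQ_0-P_0Q$ belongs to $\R_{2r}[x]$, and at the sample points
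\[
\Delta=Q(YQ_0-P_0)-Q_0(YQ-P).
\]
Since $\Delta Q$ and $\Delta Q_0$ belong to $\R_{3r}[x]$,
\begin{align*}
\|\Delta\|_I^2&=\langle\Delta Q,\Pi_I(YQ_0-P_0)\rangle_I-\langle\Delta Q_0,\Pi_I(YQ-P)\rangle_I\\
&\le2\Lambda\|\Delta\|_I\crit_I(P_0,Q_0).
\end{align*}
Now $\Delta(x)=F_{I,\Lambda}(x)-P_I(x)/Q_I(x)$. By (\ref{equivalence}), on $\Omega_2$,
\[
\left(F_{I,\Lambda}(x)-\frac{P_I(x)}{Q_I(x)}\right)^2\lesssim\frac{\Lambda^2\crit_I(P_I,Q_I)^2}{\mu(I)Q_I(x)^2}.
\]
We have $YQ_I-P_I=(bQ_I-P_I)+\varepsilon Q_I$. The projection $\Pi_I$ has rank at most $3r+1$ and does not depend on the errors of the second sample. So,
\[
\E'(\crit_I(P_I,Q_I)^2)\le T_I+(3r+1)v\|Q_I\|_{\infty,I}^2.
\]
Finally, $\int_G(b-P_I/Q_I)^2f\le4\Lambda^2T_I/M_I^2$ by (\ref{fitting}). Combining the last three bounds gives the lemma.\qed

\subsubsection{Proof of Lemma \ref{residual}}
Let $\delta_1:=g-P_I$ and $\delta_2:=f-Q_I$. Where $f>0$,
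\[
bQ_I-P_I=\delta_1-b\delta_2=(Q_I\delta_1-P_I\delta_2)/f.
\]
On $\{f<M_I/2\}$, the first expression gives $(bQ_I-P_I)^2f\le M_I\delta_1^2+2L\delta_2^2$. The second one gives
\begin{equation}\label{bulk}
\int_{I\cap\{f\ge M_I/2\}}(bQ_I-P_I)^2f\lesssim M_Ie_1(I)+\frac{\|P_I\|_{\infty,I}^2}{M_I}e_2(I).
\end{equation}
Since $\|P_I\|_{\infty,I}^2\lesssim M_I$ by (\ref{projections}), the first assertion follows.

Now let $I$ be a regular flat leaf with $|I|>s\vee h_0$, and write $B:=B(|I|)$. By (\ref{types}), $I\cap\{f<M_I/2\}$ has measure at most $16d(I)/M_I^2$. On this set $(bQ_I-P_I)^2f\lesssim M_I^2$, so it contributes $O(d(I))$ to $T_I$.

The leaf $I$ is not heavy. By (\ref{VC}) and (\ref{fitting}), for small $\gamma$, we have $\pi(I\times[-B,B])\ge2\mu(I)/5$. Also, $\mathbb P(X_1\in I,|\varepsilon_1|>3)\le\mu(I)/9$. So the set $E:=\{x\in I:|b(x)|\le B+3\}$ satisfies $\int_Ef\ge\mu(I)/4$, and (\ref{regular}) gives $|E|\gtrsim|I|$. By (\ref{remez}),
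\[
|I|\cdot\|P_I\|_{\infty,I}^2\lesssim\int_EP_I^2\le2e_1(I)+2(B+3)^2\int_If^2.
\]
Insert this in (\ref{bulk}), and use $e_2(I)\le\int_If^2\le10M_I^2|I|$. The right-hand side of (\ref{bulk}) becomes $O(M_Ie_1(I)+M_I(1+B^2)e_2(I))$.\qed

\subsubsection{Proof of Lemma \ref{count}}
A flat leaf either has length $H$ or is a child of a heavy or steep cell. A flat cell of length $h$ contains $n\int_I\widehat f_I\gtrsim nmh$ points of the first sample. So there are $O(1/(mH))$ flat cells of length $H$, and $v/(mH)\lesssim(v^{\alpha_1}+v^{\alpha_2})/m\lesssim\rho$.

For the same reason, by (\ref{balance}), the number of heavy cells in the construction satisfies
\[
vN_{\rm heavy}\lesssim\sum_{h_0<h\le h_2}\frac v{nmh}\sum_{i=1}^n\mathbf 1_{|Y_i|>B(h)}
\lesssim\frac\rho n\sum_{i=1}^n\sum_hB(h)^2\mathbf 1_{B(h)<|Y_i|}\lesssim\frac\rho n\sum_{i=1}^nY_i^2.
\]
The last step holds because the $B(h)$'s form a geometric sequence. Moreover, $\E(Y_1^2)\le L+1$.

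It remains to bound, on $\Omega_1$, the number $N(h)$ of steep cells of length $h\le H$.
\begin{itemize}
\item Let $\beta_2>1$, so that $f$ is absolutely continuous. The projections preserve constants and are bounded for the sup-norm. Hence a steep cell has $\osc_If\gtrsim\osc_If_I\gtrsim m$, say $\osc_If\ge2\mathfrak cm$. With $E:=\{f\ge\mathfrak cm\}$, this implies $\int_{I\cap E}|f'|\ge\mathfrak cm$. Since $|E|\le1/(\mathfrak cm)$, Inequality (\ref{derivative}) gives $N(h)\lesssim1/(mw)$.
\item Let $\beta_2\le1$, and set $\zeta(J)^2:=|J|^{-1}\int_J(f-\phi_J)^2$. By (\ref{whitney}), $\sum_{|J|=u}\zeta(J)^2\lesssim u^{2\beta_2-1}$. We have $\|Q_J-\phi_J\|_{\infty,J}\lesssim\zeta(J)$, and $|\phi_{J'}-\phi_J|\lesssim\zeta(J)$ for each child $J'$ of $J$. By telescoping, a steep cell of length $h$ satisfies
\[
\frac{ms}{h\wedge s}\lesssim\osc_If_I\lesssim\sum_{h\wedge s\le u\le h}\ \max_{J\subset I,\,|J|=u}\zeta(J).
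\]
Minkowski's inequality over these cells yields
\[
\frac{ms}{h\wedge s}N(h)^{1/2}\lesssim\sum_{h\wedge s\le u\le h}u^{\beta_2-1/2}.
\]
If $\beta_2\ge1/2$, then $h\le w$ gives $N(h)\lesssim(\log n)^2/(mw)$. If $\beta_2<1/2$, then $N(h)\lesssim s^{2\beta_2-1}/m^2$.
\end{itemize}
Sum over the $O(\log n)$ lengths. We get $v\sum_hN(h)\lesssim\rho$, by (\ref{scales}) when $\beta_2\ge1/2$, and by $v\log n\le s$ otherwise.\qed

\subsubsection{Proof of Lemma \ref{critical}}
Let $I$ be critical, of length $h=s/R$, and let $J$ be a thin child of $I$. The polynomial $Q_J-Q_I$ is the projection of $f-Q_I$ in $\mathbb L^2(J)$, and $\|Q_J\|_{\infty,J}\le2\tau_J=4\tau_I$. So,
\[
M_I/2\le\|Q_I\|_{\infty,I}\le\mathfrak c_r\|Q_I\|_{\infty,J}\le\mathfrak c_r(4\tau_I+(r+1)(2\gamma_1)^{1/2}M_I).
\]
Fix $\gamma_1$ so that the last term is at most $M_I/4$. Then $M_I\asymp\tau_I=mR/4$.

Both counts rest on the nonnegativity of $f$: if $f$ is small and has a large slope, then it must bend nearby.

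\medskip\noindent
\textbf{First bound.} Let $I'$ be the union of $I$ and of the $q:=8/\gamma_0$ cells of length $h$ on each side of it. For an affine function $A$, set $\zeta:=h^{-1/2}\|f-A\|_{2,I'}$. The mean of $A$ is at most $\phi_I+\zeta$ on $I$, and at least $-\zeta$ on each of the two extreme cells. Hence $qh|A'|\le\phi_I+2\zeta$, and
\[
\gamma_0M_I/2\le\osc_IQ_I\le h|A'|+2(r+1)\zeta\le\gamma_0M_I/4+(2r+3)\zeta.
\]
So $\zeta\gtrsim mR$. By (\ref{whitney}) with $j=2$, we get $N_R(mR)^2h\lesssim h^{2\beta'}$, which is the first bound.

\medskip\noindent
\textbf{Second bound.} If $2<\beta_2\le3$, the first bound gives $R^3N_R\lesssim s^3/m^2\le s^{\beta_2}/m^2\le1/m$.

Let $\beta_2>3$, so that $f''$ is absolutely continuous, and set $a:=mR/h^2=mR^3/s^2$. On each critical cell of length $h$ we have $\inf_If\le\phi_I\lesssim ah^2$ and $\osc_If\gtrsim ah^2$. Apply the mean value theorem where $f$ first rises by a small multiple of $ah^2$ from its minimum. This gives a point $x_I\in I$ such that
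\[
f(x_I)\le\mathfrak C_1ah^2\quad\textrm{and}\quad|f'(x_I)|\ge\mathfrak c_1ah.
\]
Let $t:=2\mathfrak C_1h/\mathfrak c_1$. Taylor's formula in the direction of decrease gives a point $y_I$, with $|y_I-x_I|\le t$, such that $0\le-\mathfrak C_1ah^2+t^2f''(y_I)/2$. Hence $f''(y_I)\ge\mathfrak c_2a$.

Keep $\gtrsim N_R$ of the points $x_I$, at mutual distances at least $\mathfrak C_2h$, where $\mathfrak C_2h\ge2t$ and $\mathfrak C_2^2\ge16\mathfrak C_1/\mathfrak c_2$. Let $z_I$ be the minimum of $x_I+w$ and of the next point kept, if there is one. Let $\lambda_I$ be the positive part of $\min_{[x_I,z_I]}f''$. If $z$ is the midpoint of $[x_I,z_I]$, then $f\ge0$ implies
\[
f(z-y)+f(z+y)\ge\lambda_Iy^2\ ;\ 0\le y\le(z_I-x_I)/2.
\]
If $z_I$ is the next point kept, the largest value of $y$ gives $\lambda_I\le8\mathfrak C_1a/\mathfrak C_2^2\le\mathfrak c_2a/2$. If $z_I=x_I+w$, integrating in $y$ gives $\lambda_I\le24w^{-3}\int_{x_I}^{z_I}f$. In both cases, with $E_I:=[x_I-t,z_I+t]$,
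\[
\mathfrak c_2a/2\le24w^{-3}\int_{E_I}f+\int_{E_I}|f'''|.
\]
The $E_I$'s have bounded overlap, and their union has measure $O(N_Rw)$. Summing and using (\ref{derivative}), we get
\[
N_Raw^3\lesssim1+(mN_Rw)^{1/2}\le1+(N_Raw^3)^{1/2},
\]
because $a\ge m/w^2$. Thus $N_Raw^3\lesssim1$. By (\ref{scales}), $R^3N_R\lesssim s^2/(mw^3)\le1/m$.\qed

\subsection{Proof of Theorem \ref{quotient}}
Constants may now depend on $K$ and $\sigma$. Write $\beta:=\beta_2$ and $u_0:=n^{-1/(2\beta+1)}$. The theorem follows from one example, in which all pairs of bandwidths are controlled on the same event.

\begin{lemma}\label{example}
There exist $\delta,m_0>0$ with the following property. For $n$ large, $m\in[n^{-\delta},m_0]$ and $u\in[n^{-\delta}u_0,u_0]$, there are $(b,f)\in\mathcal P$ and an event $\Omega$ of probability at least $3/4$ on which, for all $h,h'\in\mathcal H_n$ and all trimming sets, the trimmed estimator $\widehat b$ satisfies
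\begin{itemize}
\item[(a)] $\|\widehat b-b\|_{2,f,\Sm}^2\gtrsim1/(nmu)$ and $\|\widehat f_{n,h'}-f\|_2^2\gtrsim1/(nu)$ if $h'\le u$;
\item[(b)] $\|\widehat b-b\|_{2,f,\Sm}^2\gtrsim u^{2\beta}/m^2$ if $h'>u$.
\end{itemize}
\end{lemma}
\noindent
For (i), take $u=(m/n)^{1/(2\beta+1)}$. The two lower bounds on the loss are then both equal to $m^{-(2\beta+2)/(2\beta+1)}n^{-\alpha_2}$. For (ii), Part (a) and Markov's inequality give $\mathbb P(\Omega\cap\{\widehat h'\le u\})\lesssim\mathfrak Au/u_0$. This is at most $1/4$ when $u$ is a small constant multiple of $u_0$. Part (b) then applies with probability at least $1/2$.\qed

\subsubsection{Proof of Lemma \ref{example}}
Set $\theta:=n^{2\delta-1/2}$. Choose $\delta<1$ so small that, uniformly in the stated ranges of $m$ and $u$,
\begin{equation}\label{delta}
\theta=o(u^\beta),\qquad nmu\ge n^{5\delta},\qquad u^{2\beta}/m^2\le n^{-5\delta}.
\end{equation}

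\noindent
\textbf{Step 1. The model.} Choose $t_0>2$ such that $\int_{|y|>t_0-2}|K|\le1/2$. Choose $\xi_0\ge1$ such that the Fourier transform of $K$ is bounded by $1/8$ outside $[-\xi_0/2,\xi_0/2]$. Let $\lambda:=1/(2m\int\chi)$ and
\begin{gather*}
f_0:=2m\chi(\cdot/\lambda),\qquad\varphi(x):=\chi(x)\sin(\xi_0x/u),\qquad\eta:=\mathfrak c_0u^\beta/m,\\
f:=f_0(1+\eta\varphi),\qquad g:=\mathfrak c_0f_0(1+m^{-1/2}\chi(\cdot/t_0)).
\end{gather*}
Take $\mathfrak c_0$ small, and then $m_0$ small, so that in particular $\lambda\ge16t_0$. The function $f$ is a density, since $\varphi$ is odd and $\eta\le1/2$. Both $\|b^2f\|_\infty$ and $\int b^2f$ are $O(\mathfrak c_0^2)$. By (\ref{seminorm}), the Nikol'ski radii of $f_0$ and $g$ are $O(m^{1/2})$, and that of $f-f_0=2m\eta\varphi$ is $O(\mathfrak c_0)$. So $(b,f)\in\mathcal P$.

Consider the subsets $U:=[-2,2]$ and $V:=[\lambda/4,\lambda/2]$ of $\Sm$, and set $B:=\mathfrak c_0(1+m^{-1/2})$. On $U$, $b(1+\eta\varphi)=B$. Within distance $\lambda/8$ of $V$, $b=\mathfrak c_0$ and $f=2m$.

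Write $\widehat g:=\widehat{bf}_{n,h}$, $\widehat f:=\widehat f_{n,h'}$, $D:=\widehat g-b\widehat f$ and $\uh:=h\wedge h'$. Whether $\widehat b(x)$ is the quotient or zero, we have $|D|\le|\widehat b-b|(|\widehat f|+|\widehat g|/b)$ on $U\cup V$. Therefore,
\begin{equation}\label{duality}
\|\widehat b-b\|_{2,f,\Sm}^2\ge\frac{m\|D\|_{1,W}^2}{\|\,|\widehat f|+|\widehat g|/b\,\|_{2,W}^2}\ ;\ W\in\{U,V\}.
\end{equation}

\noindent
\textbf{Step 2. The event $\Omega$.} As in Devroye \cite{D91}, we use the fact that an $\mathbb L^1$-norm concentrates at a scale which does not depend on the bandwidth. Let $Z$ be any of
\[
\|D\|_{1,V},\quad\|\widehat f-f\|_{1,V},\quad\int D(1+\eta\varphi)\varphi,\quad\sqrt h\|\widehat g-K_h*g\|_2,\quad\sqrt{h'}\|\widehat f-K_{h'}*f\|_2.
\]
Replacing $(X_i,\varepsilon_i)$ by $(X_i',\varepsilon_i')$ changes $Z$ by $O((m^{-1/2}+|\varepsilon_i|+|\varepsilon_i'|)/n)$. Burkholder's inequality for the Doob martingale of $Z$, with $p=3/\delta$, gives
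\[
(\E|Z-\E Z|^p)^{1/p}\lesssim(nm)^{-1/2}\le n^{-\delta}\theta.
\]
Let $\Omega$ be the event on which $|Z-\E Z|\le\theta$ for these five variables and all $h,h'\in\mathcal H_n$. By Markov's inequality and a union bound, $\mathbb P(\Omega^c)\lesssim1/n$.

The last two variables have expectation $O(n^{-1/2})$. Also $\|f\|_2^2+\|g\|_2^2\lesssim m$, $\|f\|_\infty\le3m$ and $\|g\|_\infty=2mB$. So, on $\Omega$, the denominator in (\ref{duality}) is
\begin{equation}\label{denominator}
O(m+\theta^2/\uh)\ \textrm{ for }W=V,\qquad O(m^2+\theta^2/\uh)\ \textrm{ for }W=U.
\end{equation}

\noindent
\textbf{Step 3. Small bandwidths.} For $x\in V$, $D(x)$ is the mean of $n$ independent copies of
\[
S:=Y_1K_h(X_1-x)-\mathfrak c_0K_{h'}(X_1-x).
\]
For $m_0$ small,
\[
\E(S^2)\ge2m\int_{|y|\le\lambda/8}(\sigma^2K_h^2+\mathfrak c_0^2(K_h-K_{h'})^2)\gtrsim m/\uh.
\]
The function $b$ is bounded by $\mathfrak c_0$ outside $[-2t_0,2t_0]$. On that interval, $K_h(\cdot-x)$ and $K_{h'}(\cdot-x)$ are $O(m^2)$ by the decay of $K$. Hence $\E|S|^j\lesssim m/\uh^{j-1}$ for $j=1,2,4$. For $m_0$ small, the centered variable $\overline D:=D(x)-\E D(x)$ thus satisfies
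\[
\E(\overline D^2)\asymp\frac m{n\uh}\quad\textrm{and}\quad\E(\overline D^4)\lesssim\left(\frac m{n\uh}\right)^2+\frac m{(n\uh)^3}.
\]
By H\"older's inequality,
\[
2\E|D(x)|\ge\E|\overline D|\ge\frac{\E(\overline D^2)^{3/2}}{\E(\overline D^4)^{1/2}}\gtrsim m\wedge\left(\frac m{n\uh}\right)^{1/2}.
\]
Since $|V|\asymp1/m$, we obtain $\E\|D\|_{1,V}\gtrsim1\wedge(nm\uh)^{-1/2}$. If $\uh\le u$, this minimum is at least $u^\beta$. By (\ref{delta}), the same lower bound then holds for $\|D\|_{1,V}$ on $\Omega$. Put $z:=nm\uh\ge n^{-\delta}$. By (\ref{duality}) and (\ref{denominator}),
\begin{equation}\label{small}
\|\widehat b-b\|_{2,f,\Sm}^2\gtrsim\frac{z\wedge1}{z+n^{4\delta}}\gtrsim\frac1{nm\uh+n^{5\delta}}\quad\textrm{whenever }\uh\le u.
\end{equation}
With (\ref{delta}), this proves the first claim of (a). The same moment computation, with $S=K_{h'}(X_1-x)$, gives $\|\widehat f-f\|_{1,V}\gtrsim(nmu)^{-1/2}$ on $\Omega$ when $h'\le u$. The Cauchy-Schwarz inequality gives the second claim.

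\medskip\noindent
\textbf{Step 4. Large $h'$.} Let $h'>u$. If $\uh\le\theta^2/m^2$, then $nm\uh\le n^{5\delta}$ and $\uh\le u$, so (b) follows from (\ref{small}) and (\ref{delta}). Otherwise, the denominator in (\ref{duality}) is $O(m^2)$ for $W=U$. Moreover,
\[
\E\int D(1+\eta\varphi)\varphi=\int(K_h*g-BK_{h'}*f_0)\varphi+\eta\int(K_h*g)\varphi^2-2mB\eta\int(K_{h'}*\varphi)\varphi.
\]
We bound the three terms in turn.
\begin{itemize}
\item All the derivatives of $K_h*g-BK_{h'}*f_0$ are $O(mB)$, uniformly in $h,h'$. Integrating by parts more than $\beta$ times shows that the first term is $o(mB\eta)$.
\item We have $0\le g\le2mB$, with $g=2mB$ on $[-t_0,t_0]$. Since $h\le1$, the choice of $t_0$ gives $K_h*g\ge mB$ on $U$. So the second term is at least $mB\eta\|\varphi\|_2^2$.
\item The Fourier transform of $\varphi$ has $\mathbb L^2$-norm $o(1)$ on $[-\xi_0/(2u),\xi_0/(2u)]$, and $\|\varphi\|_2\asymp1$. Since $h'>u$, Plancherel's formula bounds the third term in absolute value by $(1/4+o(1))mB\eta\|\varphi\|_2^2$.
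\end{itemize}
The expectation is therefore $\gtrsim mB\eta\asymp u^\beta m^{-1/2}$. By (\ref{delta}), $\|D\|_{1,U}\gtrsim u^\beta m^{-1/2}$ on $\Omega$, and (\ref{duality}) gives (b).\qed

\subsection{Proof of Proposition \ref{quotient_upper}}
Keep the notations $\widehat g$ and $\widehat f$. On $\Sm$ we have $|b|\le(L/m)^{1/2}$. So replacing a quotient of modulus larger than $2(L/m)^{1/2}$ by zero reduces the error. Distinguishing the cases $\widehat f\ge f/2$ and $\widehat f<f/2$, we get on $\Sm$
\begin{equation}\label{pointwise}
(\widehat b-b)^2f\le\frac8m(\widehat g-g)^2+\frac{8b^2}f(\widehat f-f)^2+\frac{9Lf}m\mathbf 1_{\widehat f<f/2}.
\end{equation}
The usual bias and variance bounds (see \cite{CM21}, Section 2) give
\[
\E\|\widehat g-g\|_2^2\lesssim n^{-\alpha_1},\qquad\|K_{h'}*f-f\|_2^2\lesssim(h')^{2\beta_2},\qquad\int\textrm{var}(\widehat f)\lesssim1/(nh').
\]
The last two terms of (\ref{pointwise}) are $O((\widehat f-f)^2/m^2)$, which proves (ii).

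For (i), let $\overline K:=K^2/\|K\|_2^2$. Then $\textrm{var}(\widehat f)\lesssim(\overline K_{h'}*f)/(nh')$ and $\|\overline K_{h'}*f-f\|_2\lesssim(h')^{\beta_2\wedge1}$. Since $\int_{\Sm}b^2\le L/m$ and $\|b^2/f\|_{2,\Sm}\le L/m^2$,
\[
\int_{\Sm}\frac{b^2}f\textrm{var}(\widehat f)\lesssim\frac1{nh'}\left(\frac1m+\frac{(h')^{\beta_2\wedge1}}{m^2}\right)\lesssim\frac1{nmh'}
\]
for small $\delta$. The bias part of the second term of (\ref{pointwise}) contributes $O((h')^{2\beta_2}/m^2)$.

If $\widehat f<f/2$ at a point of $\Sm$, then either $|K_{h'}*f-f|>f/4$ or $|\widehat f-K_{h'}*f|>m/4$. The first case again contributes $O((h')^{2\beta_2}/m^2)$. By Bernstein's inequality, the second one has probability at most $2\exp(-\mathfrak cnh'm^2)$, which for small $\delta$ decreases faster than any power of $n$. Hence
\[
\Risk(\widehat b)\lesssim\frac{n^{-\alpha_1}}m+\frac{(h')^{2\beta_2}}{m^2}+\frac1{nmh'},
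\]
and the choice of $h'$ gives (i).\qed

\end{document}
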